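# THE OPTIMAL SIDELOBE EXPONENT FOR ENVELOPE CONSTRAINED COMPRESSION OF COMPLEX PULSES OF NEARLY CONSTANT MODULUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The lowest sidelobe level that an envelope constrained (EC) filter can attain depends on the input pulse. In this paper the pulse is optimized as well. Consider complex pulses of length $m$ whose modulus is constant to within any fixed positive tolerance, filters of length $n\ge m$ with $n/m\to L<\infty$, and a mainlobe of one sample. The least peak sidelobe level is shown to be $m^{-1-L/2+o(1)}$. For $n=m$ this is $m^{-3/2+o(1)}$, whereas a matched filter cannot go below order $1/m$. The optimal exponent is reached with a signal-to-noise loss that tends to infinity arbitrarily slowly, and any fixed loss above 0 dB already improves on the matched filter bound by a power of $m$. The lower bound holds at every length and covers binary and polyphase codes. The matching construction uses the tolerance.

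## 1. INTRODUCTION

An EC filter has the least noise gain among the filters whose response to a given pulse fits a prescribed mask [1], [2]. In radar pulse compression [3] the mask consists of a narrow mainlobe and a uniform bound on the sidelobes, and the transmitter requires a pulse of nearly constant modulus. The algorithms of [1], which are illustrated there on such a mask, presuppose that the mask can be met. This raises the question of how low the sidelobe bound can be set when the phases of the pulse may also be chosen.

For a matched filter and a constant modulus pulse of length $m$, the outermost sidelobe is $1/m$ of the mainlobe. This is the Barker bound. The classical Frank and Chu codes reach order $m^{-1/2}$ (see [4]). In [5], [6], mismatched filters for particular codes are obtained numerically. In [7], Huffman removes all but the outermost sidelobes by factorizing a trinomial, but the modulus of the resulting pulses is difficult to control [8].

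Asymptotic results follow from the existence of codes with nearly flat spectra [9], [10], recently extended to binary codes [11]. For instance, the codes of [10] and a truncated Neumann series give sidelobes at most $m^{-k/9+o(1)}$ with a filter of length $(2k-1)m$. In [12], the widest zero-free annulus about the unit circle for a constant modulus code is shown to have width of order $(\ln m)/m$. These results do not determine the optimal sidelobe exponent.

In this paper the exponent is determined for complex pulses in which the ratio of the largest to the smallest modulus is at most $K_0m^\gamma$, where $K_0>1$ and $\gamma\ge0$ are fixed. If $n\ge m$, $n/m\to L<\infty$ and the mainlobe is one sample, the least peak sidelobe level is

$$m^{-1/2-(L+1)(1/2+\gamma)+o(1)} .$$

The same pulses and filters attain the optimal exponent of the integrated sidelobe level.

The lower bound rests on Jensen's formula. The construction draws on three earlier ideas: chirp design by stationary phase [13], correction of the modulus by a signal with a small spectrum [9], and factorization of a prescribed output [7]. The main new device is a system of weak echoes whose spectra are fractional powers of the spectra of the chirp and of the two ends of the pulse. The echoes move the error caused by the ends to distant lags of the output, where it is attenuated and spread over order $m$ samples.

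## 2. THE PULSE COMPRESSION PROBLEM

Let $s=[s_0,\dots,s_{m-1}]^T\in\mathbb C^m$ be a pulse and $u\in\mathbb C^n$ a filter. The output $\psi=s*u$ has length $N=m+n-1$. It is normalized so that $\psi_d=1$ at a delay $d$, which may be chosen freely. The peak and integrated sidelobe levels are

$$\delta=\max_{j\ne d}|\psi_j|,\qquad \sigma=\Big(\sum_{j\ne d}|\psi_j|^2\Big)^{1/2}\le\sqrt N\,\delta .$$

The EC problem is to minimize $\|u\|^2$ subject to a bound on $\delta$. The *loss* in signal-to-noise ratio relative to the matched filter is $\|s\|^2\|u\|^2\ge1$.

The *dynamic range* of the pulse is $K(s)=\max_j|s_j|/\min_j|s_j|$. For a matched filter, $\delta\ge|s_0s_{m-1}|/\|s\|^2\ge 1/(mK(s)^2)$. The following theorem gives a bound for all filters.

**Theorem 2.1.** *Let $m\ge2$ and $s_0s_{m-1}\ne0$. Put $\rho=\|s\|/\min\{|s_0|,|s_{m-1}|\}$ and $\nu=(N-1)/(m-1)$. Then, for every filter and delay,*

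$$\sqrt N\,\delta\ \ge\ \sigma\ \ge\ \min\Big\{\frac1{2\sqrt N},\ \frac{\rho^{-\nu}}{3\sqrt\nu}\Big\}.$$

*Proof.* For a nonzero Laurent polynomial $P$, let $I_P(x)$ be the mean of $\ln|P|$ on the circle $|z|=e^x$. By Jensen's formula $I_P$ is convex. Hence, for $x_1,x_2>0$,

$$\mathcal D[P]\equiv\frac{I_P(-x_1)-I_P(0)}{x_1}+\frac{I_P(x_2)-I_P(0)}{x_2}\ge0 .$$

The functional $\mathcal D$ is additive on products and vanishes on monomials.

Let $S(z)=\sum s_jz^j$ and $U(z)=\sum u_jz^j$, and write $SU=z^d(1+E)$. We have $I_S(-x_1)\ge\ln|s_0|$, $I_S(x_2)\ge\ln|s_{m-1}|+(m-1)x_2$ and $I_S(0)\le\ln\|s\|$. Therefore

$$\mathcal D[1+E]\ge\mathcal D[S]\ge m-1-(x_1^{-1}+x_2^{-1})\ln\rho .\tag{1}$$

Since $S$ has a nonzero root, $\sigma>0$. Suppose that $\sigma<1/(2\sqrt N)$. On the unit circle $E$ has mean zero and $|E|\le1/2$, so that $|\log(1+E)-E|\le|E|^2$. Thus $I_{1+E}(0)\ge-\sigma^2$.

Put $t=\ln(1/(\sigma\sqrt\nu))>0$, $x_1=t/d$ and $x_2=t/(N-1-d)$. If a denominator is zero, let the corresponding $x$ tend to infinity. By Parseval's identity and concavity of the logarithm, both $I_{1+E}(-x_1)$ and $I_{1+E}(x_2)$ are at most $\frac12\ln(1+\sigma^2e^{2t})\le1/(2\nu)$. Now (1) gives

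$$m-1\le\frac{N-1}{t}\Big(\ln\rho+\frac1{2\nu}+\sigma^2\Big).$$

Since $\nu\sigma^2\le1/4$, it follows that $t\le\nu\ln\rho+3/4$. Finally, $e^{3/4}<3$. ∎

The next theorem is proved in Sections 3 and 4.

**Theorem 2.2.** *Fix $L\ge1$, $\gamma\ge0$, $K_0>1$, $\Lambda>1$ and $\eta>0$, and let $n\ge m$ with $n/m\to L$. For all sufficiently large $m$ there are a complex pulse with $K(s)\le K_0m^\gamma$ and a filter with loss at most $\Lambda$ such that*

$$\delta\le m^{-\mu+\eta},\qquad \mu=\frac12+(L+1)\Big(\frac12+\gamma\Big)\frac{\Lambda}{\Lambda+1}.$$

The two theorems together yield the main result.

**Theorem 2.3.** *Let $L,\gamma,K_0,n$ be as in Theorem 2.2. The infima of $\delta$ and $\sigma$ over all complex pulses with $K(s)\le K_0m^\gamma$, all filters and all delays are*

$$\delta^*=m^{-1/2-(L+1)(1/2+\gamma)+o(1)},\qquad \sigma^*=m^{-(L+1)(1/2+\gamma)+o(1)} .$$

*This remains true if the loss is bounded by any prescribed sequence tending to infinity.*

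*Proof.* For the lower bounds apply Theorem 2.1, noting that $\rho\le K_0m^{1/2+\gamma}$ and $\nu\to L+1$. For the upper bounds apply Theorem 2.2 with $\Lambda$ arbitrarily large and $\eta$ arbitrarily small, and use $\sigma\le\sqrt N\delta$. ∎

## 3. THE APPROXIMATE PULSE

This section constructs a pulse with the required modulus. It consists of a chirp and of corrections near its ends.

Choose $\lambda\in(1/\Lambda,1)$ close to $1/\Lambda$. Since $(L+1)/(1+\lambda)>1$, there are positive integers $q_1$, $q_2=q_1+1$ and $D$ such that

$$1\le\frac D{q_2}<\frac D{q_1}<\frac{L+1}{1+\lambda},\qquad \frac12+\Big(\frac12+\gamma\Big)\frac D{q_2}>\mu-\frac\eta2 .\tag{2}$$

Choose $\kappa\in(0,1)$ with $(1+\kappa)/(1-\kappa)\le K_0$ and $(1+\kappa)^2/\lambda<\Lambda$. Let $\varepsilon>0$ be sufficiently small in terms of these parameters, fix an integer $p>\mu/\varepsilon$, and put

$$b=m^{-\varepsilon},\qquad T=mb^5,\qquad t_1=0,\qquad t_2=m-1 .$$

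Constants $c,C$ and implied constants may depend on all fixed parameters and on the order of a derivative, but not on $m$. In an exponent, $O(\varepsilon)$ has an absolute constant. A quantity is *negligible* if it is $O(m^{-k})$ for every $k$.

From now on spectra are written as functions of frequency, $X(\theta)=\sum_j\hat X(j)e^{ij\theta}$. The function $X$ is *concentrated* on a set if the sum of $|\hat X(j)|$ outside that set is negligible.

Three estimates of van der Corput are used [14, Lemmas 4.2, 4.4 and Theorem 5.9]. On an interval:

- $\int e^{i\phi}=O(1/x)$ if $\phi'$ is monotone and $|\phi'|\ge x$;
- $\int e^{i\phi}=O(x^{-1/2})$ if $|\phi''|\ge x$;
- $\sum_t e^{i\phi(t)}=O(lx^{1/2}+x^{-1/2})$ if $|\phi''|\asymp x$ and the interval has length $l\ge1$.

A weight multiplies each bound by at most the sum of its supremum and its total variation.

**Lemma 3.1.** *Let $a$ and $\phi$ be smooth on $[0,2\pi]$, with $\phi$ real. Suppose that either $a$ and $e^{i\phi}$ are smooth periodic functions, or $a$ vanishes near both endpoints. Let $h\le1$, $R\le m$ and $Rh\ge m^c$. Suppose that on the support of $a$,*

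$$a^{(k)}=O(m^Ch^{-k})\ \ (k\ge0),\qquad \phi^{(k+1)}=O(Rh^{-k})\ \ (k\ge1),$$

*with $C$ independent of $k$, and that $\phi'$ lies in an interval $I$. Then $ae^{i\phi}$ is concentrated within distance $\Delta=R(Rh)^{-1/3}$ of $I$.*

*Proof.* Let $j$ be at distance $x\ge\Delta$ from $I$. The $k$th derivative of $1/(\phi'-j)$ is $O(x^{-1}(R/(h\Delta))^k)$. Hence $k$ integrations by parts bound the $j$th coefficient by a constant times

$$m^C\big(R/(h\Delta x)\big)^k=m^C(Rh)^{-k/3}(\Delta/x)^k .$$

Sum over $j$ and take $k$ large. ∎

Unless stated otherwise, the lemma is applied with $R=m$ and $h=m^{-2/3}$, so that $\Delta=m^{8/9}=o(T)$.

The chirp is specified by its periodic group delay $\tau$. Fix a smooth $v\ge0$ on $[0,\infty)$ with integral 1, equal to 1 on $[0,1/4]$ and to 0 on $[1,\infty)$. On $[b,2\pi-b]$ let $\tau$ rise from $T$ to $m-T$, with derivative proportional to

$$\frac\lambda{2\pi}+\frac{1-\lambda}{2b}\Big[v\Big(\frac{\theta-b}b\Big)+v\Big(\frac{2\pi-b-\theta}b\Big)\Big].$$

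On $[-b,b]$ let it fall linearly from $m-T$ to $T$. Near the corners $b_1=b$ and $b_2=-b$, replace $\tau$ by its convolution with an even mollifier supported in $[-m^{-2/3},m^{-2/3}]$. This leaves the adjoining linear pieces unchanged. Finally add a constant in $[0,1)$ to make the mean of $\tau$ an integer, and put $\varphi(\theta)=\int_0^\theta\tau$. Then $e^{i\varphi}$ is periodic.

Outside the smoothed corners, $|\tau'|\ge cm$ and $|\tau''|\le Cm/b^2$. At distances between $m^{-2/3}$ and $b/4$ on either side of a corner, $\tau$ is linear with $|\tau'|\asymp m/b$.

Let $J_k$ denote the Bessel functions. Fix a smooth nonincreasing function $y$, equal to the first positive zero of $J_0$ on $(-\infty,2]$ and to 0 on $[3,\infty)$. Define the taper

$$r(t)=J_0\big(y(t/T)\big)\,J_0\big(y((m-1-t)/T)\big)\ge0 .$$

Let $a=\sqrt{2\pi\tau'}\,r(\tau)$ on the rising arc and $a=0$ elsewhere. The spectrum of the chirp is

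$$M=Ae^{i\varphi},\qquad A=a+\sqrt m\,b^{1/4}.$$

The $k$th derivatives of $A$ and $1/A$ are $O(m^{1/2+(k+1)O(\varepsilon)})$. On the arc $\Gamma=[2b,2\pi-2b]$, both $\tau'$ and $A$ are constant, and

$$A^2=(\lambda+o(1))m,\qquad |\tau/m-1/2|\le\lambda/2+o(1).\tag{3}$$

For $3T/2\le t\le m-3T/2$, let $\theta_t$ be the point of the rising arc with $\tau(\theta_t)=t$. Put $\Phi(t)=\pi/4+\varphi(\theta_t)-t\theta_t$, so that $\Phi'(t)=-\theta_t$. Outside this range $r=0$, and $re^{i\Phi}$ is read as zero.

**Lemma 3.2.** *Uniformly for $0\le j<m$, we have $\hat M(j)=r(j)e^{i\Phi(j)}+o(1)$. Moreover, $M$ is concentrated on $[T/2,m-T/2]$, and*

$$\frac m{2\pi}\int_0^{2\pi}|M|^{-2}\,d\theta\to\frac1\lambda .\tag{4}$$

*Proof.* The concentration follows from Lemma 3.1. The limit (4) follows from (3), because the complement of $\Gamma$ contributes $O(b^{1/2})$.

The coefficients of $e^{i\varphi}$ are $O(m^{-1/2})$, by the second derivative estimate away from the corners and the trivial estimate on them. The constant term of $A$ therefore contributes $O(b^{1/4})$ to $\hat M(j)$.

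It remains to treat $ae^{i\varphi}$. If $j\notin[3T/2,m-3T/2]$, then $|\tau-j|\ge T/3$ on the support of $a$, and the first derivative estimate gives $o(1)$.

Otherwise $\theta_j$ is at distance at least $cb^6$ from the corners. The region $|\theta-\theta_j|\ge m^{-2/5}$ contributes $O(m^{-1/10+O(\varepsilon)})$, since $|\tau-j|\ge cm^{3/5}$ on its intersection with the support of $a$. On the remaining interval, replace $a$ by $a(\theta_j)$ and $\varphi$ by its quadratic Taylor polynomial, and extend the integral to the real line. Each step incurs an error satisfying the same bound. The resulting Fresnel integral gives

$$\frac{a(\theta_j)}{\sqrt{2\pi\tau'(\theta_j)}}\,e^{i\Phi(j)}=r(j)e^{i\Phi(j)} .\qquad∎$$

The tapered ends must now be filled. At each end two signals are added: a long one confined to frequencies near a corner, and a short one that nearly vanishes at those frequencies.

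**Lemma 3.3.** *There are a constant $B$ and trigonometric polynomials $F_1,E_1,F_2,E_2$, with coefficients supported in $[0,3T]$, $[0,2b^{-3}]$, $[-3T,0]$, $[-2b^{-3},0]$ respectively, with the following properties.*

*(i) For $0\le j<m$, the numbers*

$$x_j=r(j)e^{i\Phi(j)}+\sum_{\ell=1}^2(\hat F_\ell+\hat E_\ell)(j-t_\ell)$$

*satisfy $\big||x_j|-w_j\big|\le\kappa w_j/2$. Here $m^{-\gamma}\le w_j\le1$, and $w_j=1$ unless $j$ is within $2b^{-3}$ of $t_1$ or $t_2$.*

*(ii) $|F_\ell|\le C\sqrt m\,b^{3/2}$, and $F_\ell$ is uniformly negligible outside the set $\Omega_\ell=\{b^2/2\le|\theta-b_\ell|\le3Bb^2\}$, taken modulo $2\pi$.*

*(iii) $|E_\ell|\le Cm^{-\gamma}b^{-3}$, and $|E_\ell(\theta)|\le C|\theta|^p$ for $|\theta|\le1$.*

*Proof.* On $[3T/2,3T]$ the function $\Phi$ coincides with a quadratic polynomial $\Phi_1$. On $[0,3T]$ this polynomial satisfies $\Phi_1'=-b+O(b^6)$ and $\Phi_1''=O(b/m)$. Put

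$$\Xi(t)=b^2\Big(t+\frac{t^2}{6T}\Big),\qquad f(t)=e^{i\Phi_1(t)}\sum_{0<|k|\le B}J_k(y(t/T))\,e^{ik\Xi(t)} .$$

Then $f=0$ for $t\ge3T$. The expansion $e^{iy\sin\Xi}=\sum_kJ_k(y)e^{ik\Xi}$ converges uniformly for bounded $y$. Hence $B$ can be fixed so that $|re^{i\Phi}+f|$ is within $\kappa/4$ of 1 on $[0,3T]$.

Fix a smooth real function $\alpha$, equal to $\pi/2$ on $(-\infty,1]$ and to 0 on $[2,\infty)$. Define

$$F_1(\theta)=\sum_tf(t)\cos\alpha(b^3t)\,e^{it\theta},\qquad E(\theta)=i\sum_{t\ge0}(-1)^tf(t)\sin\alpha(b^3t)\,e^{it\theta}.$$

The $k$th harmonic of $F_1$ has phase $\Phi_1+k\Xi+t\theta$, whose second derivative has modulus of order $b^2/T$. Its weight has bounded variation. The estimate for sums thus gives the bound in (ii).

For $\theta\in[-\pi,\pi]\setminus\Omega_1$, apply Poisson summation to this harmonic. Since $b^2\le\Xi'\le2b^2$ on $[0,3T]$, the phase in the $l$th integral has derivative of modulus at least $b^2/3$ if $l=0$, and at least $|l|$ otherwise. Each differentiation of the weight costs a factor $O(b^3)$. Each integration by parts therefore gains $O(b/(1+|l|))$, which proves (ii).

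Next, every fixed derivative of $E$ is bounded on $|\theta|\le1$, uniformly in $m$. To see this, note that $f(t)\sin\alpha(b^3t)$ vanishes for $t\ge2b^{-3}$ and has $l$th derivative $O(b^l)$ for $t\ge0$, while $|1+e^{i\theta}|\ge1$. After $l$ summations by parts in $E^{(k)}$, the boundary terms are $O(1)$ and the remaining sum is $O(b^{l-3k-3})$. It suffices to take $l=3k+3$.

We seek a correction $c_t=\Pi(t/V)/V$, $0\le t<V$, where $\Pi$ is a polynomial of degree less than $p$, such that

$$\sum_tc_t(it)^k=-E^{(k)}(0),\qquad 0\le k<p .$$

Divide the $k$th equation by $(iV)^k$. The right sides are then bounded, and the matrix of the system tends to the invertible Hilbert matrix as $V\to\infty$. For a large fixed $V$ there is therefore a solution with $|c_t|\le\kappa/4$. Put

$$E_1(\theta)=m^{-\gamma}\Big(E(\theta)+\sum_tc_te^{it\theta}\Big).$$

The first bound in (iii) is immediate, and Taylor's theorem gives the second.

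At each time $0\le t\le3T$, either $r(t)=0$ or $\alpha(b^3t)=0$. Hence (i) holds there with $w_t=|\cos\alpha(b^3t)+im^{-\gamma}\sin\alpha(b^3t)|$.

At the other end, the function $\Phi(m-1-t)-2\pi t$ has the properties used for $\Phi_1$. Repeat the construction with it, and replace $\theta$ by $-\theta$, to obtain $F_2$ and $E_2$. Between the two end regions $r=1$, so (i) holds throughout. ∎

## 4. FACTORIZATION OF THE OUTPUT

The echoes are now added, and the filter is obtained as a complementary factor of the output.

Let $\chi$ and $\tilde\chi$ be smooth periodic cutoffs with values in $[0,1]$ and $k$th derivatives $O(b^{-k})$. On $[-\pi,\pi]$, let $\chi$ be 0 for $|\theta|\le2b$ and 1 for $|\theta|\ge3b$. Let $\tilde\chi$ be 0 for $|\theta|\le3b$ and 1 for $|\theta|\ge4b$.

Since $E_\ell$ may have zeros, a weak chirp $G_\ell$ with a larger spectrum is added before a root is taken. For $0\le\theta\le2\pi$ and $\ell=1,2$, put

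$$g=m^{-\gamma}b^{-4},\qquad \beta_1=-\beta_2=b^{-10}\Big(\theta+\frac{\theta^2}{4\pi}\Big),\qquad G_\ell=g\chi^{q_\ell}e^{i\beta_\ell},$$

$$H_\ell=g^{1/q_\ell}\chi\,e^{i\beta_\ell/q_\ell}\big(1+g^{-1}e^{-i\beta_\ell}\tilde\chi E_\ell\big)^{1/q_\ell},\qquad \zeta_\ell=H_\ell A^{-1/q_\ell}e^{i(t_\ell\theta-\varphi)/q_\ell}.$$

The principal root is well defined because $E_\ell/g=O(b)$. The $\zeta_\ell$ are supported in $\Gamma$, extend to smooth periodic functions, and tend to zero uniformly. Since $\chi=1$ on the support of $\tilde\chi$,

$$M\zeta_\ell^{q_\ell}=e^{it_\ell\theta}(G_\ell+\tilde\chi E_\ell).\tag{5}$$

The second derivative estimate gives $\hat G_\ell=O(b)$. By Lemma 3.1 with $R=b^{-10}$ and $h=b$, the function $G_1$ is concentrated on $[b^{-10}/2,\,3b^{-10}]$, and $G_2$ on the negative of this interval.

**Lemma 4.1.** *Fix $k_0\in\{-1,0,1\}$ and integers $k_1,k_2\ge0$, not both zero. Put $\omega=k_1/q_1+k_2/q_2$. Then $M^{k_0}\zeta_1^{k_1}\zeta_2^{k_2}$ is concentrated within $m^{8/9}$ of the range on $\Gamma$ of*

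$$(k_0-k_1/q_1)\,\tau+(k_2/q_2)(m-1-\tau).\tag{6}$$

*If $\omega\ne k_0$, its coefficients are bounded by*

$$C\,b^{-10}\,m^{(k_0-1)/2}\,(g/\sqrt m)^{\omega}.\tag{7}$$

*Proof.* The function has phase $(k_0-\omega)\varphi+(k_2/q_2)(m-1)\theta$, whose derivative is (6). Its amplitude is $A^{k_0-\omega}H_1^{k_1}H_2^{k_2}$. Bernstein's inequality for $E_\ell$ gives $H_\ell^{(k)}=O(g^{1/q_\ell}b^{-10k})$. By (3), the $k$th derivative of the amplitude is therefore $O(m^{k_0/2}(g/\sqrt m)^\omega b^{-10k})$.

The first assertion now follows from Lemma 3.1. If $\omega\ne k_0$, the second derivative of the phase has modulus at least $cm$, which gives (7). ∎

*Proof of Theorem 2.2.* Write $1-x^D$ as a product of linear factors with constant term 1. Let $Q_\ell$ be the product of $q_\ell$ of them and $P_\ell$ the product of the rest. After a rotation of the variable, $Q_\ell$ is monic and

$$Q_\ell(0)=P_\ell(0)=1,\qquad Q_\ell(x)P_\ell(x)=1-\xi_\ell x^D,\qquad|\xi_\ell|=1 .$$

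Let $\chi_\ell$ be a smooth periodic cutoff equal to 1 on $\Omega_\ell$, supported where $b^2/4\le|\theta-b_\ell|\le4Bb^2$, with $k$th derivative $O(b^{-2k})$. Put $F=\sum_\ell e^{it_\ell\theta}\chi_\ell F_\ell$. Then $F/M=O(b)$ by Lemma 3.3(ii). Define

$$X=M\,Q_1(\zeta_1)Q_2(\zeta_2)+F,\qquad Y=\frac1M\Big[P_1(\zeta_1)P_2(\zeta_2)+\sum_{k=1}^{p-1}\Big(-\frac FM\Big)^k\Big].$$

The support of $F$ is disjoint from $\Gamma$. Consequently

$$XY=(1-\xi_1\zeta_1^D)(1-\xi_2\zeta_2^D)-(-F/M)^p .\tag{8}$$

The pulse and the filter are obtained from $X$ and $Y$ respectively.

*The pulse.* Expand $X$ into monomials. Since $q_1$ and $q_2$ are coprime, $\omega=1$ only for $(k_1,k_2)=(q_1,0)$ and $(0,q_2)$. By (5),

$$X=M+\sum_{\ell=1}^2e^{it_\ell\theta}\big(G_\ell+\tilde\chi E_\ell+\chi_\ell F_\ell\big)+Z,\tag{9}$$

where $Z$ is a fixed linear combination of monomials with $k_0=1$, $k_\ell\le q_\ell$ and $\omega\notin\{0,1\}$.

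For these monomials, (3) shows that (6) lies in $[cm,(1-c)m]$. They also have $\omega\ge1/q_2$, so (7) tends to zero when $\varepsilon$ is small enough. Thus $\hat Z=o(1)$ uniformly, and $Z$ is concentrated in $[0,m-1]$ at distance of order $m$ from both ends.

Let $X_0$ be the right side of (9) with $\tilde\chi$ and the $\chi_\ell$ replaced by 1. By Lemma 3.3, $X_0-X=O(b^p)$. Every term of $X_0$ is concentrated on $[0,m-1]$. Set $s_j=\hat X_0(j)$ for $0\le j<m$. The spectrum of this pulse is

$$S=X+O(b^p).$$

By Lemma 3.2 and the bounds on $\hat G_\ell$ and $\hat Z$, we have $s_j=x_j+o(1)$ uniformly. Within $2b^{-3}$ of either end the error is negligible, since $r=0$ there and $M$, $Z$ and the $e^{it_\ell\theta}G_\ell$ are concentrated elsewhere. Lemma 3.3(i) now gives, for large $m$,

$$(1-\kappa)m^{-\gamma}\le|s_j|\le1+\kappa .\tag{10}$$

Hence $K(s)\le K_0m^\gamma$.

*The filter.* Let $W$ be a set of $n$ consecutive integers containing $0,\dots,m-1$, with midpoint within 1 of $m/2$. We claim that $Y$ is concentrated on $-W$. For the term $1/M$ this follows from Lemma 3.1.

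The other monomials in $P_1(\zeta_1)P_2(\zeta_2)/M$ have $k_0=-1$ and $k_\ell\le D-q_\ell$. For them the negative of (6) lies between

$$m-1-\frac D{q_2}(m-1-\tau)\qquad\text{and}\qquad\frac D{q_1}\,\tau .$$

By (2) and (3), this range lies within $(L/2-c)m$ of $m/2$. Lemma 4.1 shows that these monomials are concentrated on $-W$.

Since $\chi_1\chi_2=0$, the remaining terms of $Y$ are

$$\pm\big(M^{-k-1}\chi_\ell^ke^{ikt_\ell\theta}\big)F_\ell^k,\qquad1\le k<p .$$

The phase of the first factor has derivative $-t_\ell-(k+1)(\tau-t_\ell)$. On the support of $\chi_\ell$ we have $|\tau-t_\ell|\asymp mb$. This derivative therefore lies in $[-(m-1),0]$, at distance at least $cmb$ from both endpoints. Lemma 3.1 allows a further distance $m^{8/9}$, and multiplication by $F_\ell^k$, whose coefficients are polynomially bounded, shifts indices by $O(T)$. Both distances are $o(mb)$, so the claim follows.

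Let $U$ be the part of the Fourier series of $Y$ with indices in $-W$. Then $U-Y$ is negligible. After a delay, $U$ is the spectrum of a filter of length $n$.

*Sidelobes and loss.* We have $|S|\le2m$, and $|Y|=(1+o(1))/|M|\le1$ uniformly. Hence (8) gives

$$SU=1-\xi_1\zeta_1^D-\xi_2\zeta_2^D+\xi_1\xi_2\zeta_1^D\zeta_2^D+O(b^p).$$

The three monomials have $k_0=0$ and $\omega\ge D/q_2$. By (7), every coefficient of $SU-1$ is at most

$$C\,b^{-10}m^{-1/2}\big(m^{-1/2-\gamma}b^{-4}\big)^{D/q_2}+Cb^p .$$

By (2) and the choice of $p$, this is $o(m^{-\mu+\eta})$ when $\varepsilon$ is small enough. It also tends to zero, so the mainlobe is $1+o(1)$. Dividing the filter by the mainlobe gives $\psi_d=1$ and $\delta\le m^{-\mu+\eta}$.

Finally, Bessel's inequality and (4) give $m\|u\|^2\le1/\lambda+o(1)$. By (10) the loss is at most $(1+\kappa)^2/\lambda+o(1)$, which is less than $\Lambda$ for large $m$. ∎

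## 5. A NUMERICAL EXAMPLE

Consider any binary or polyphase code with $m=100$, so that $\rho=10$. For $n=100$, Theorem 2.1 shows that the EC problem is infeasible if the sidelobe bound is below $1.6\times10^{-4}$. For $n=298$ the corresponding value is $8.3\times10^{-7}$.

Table 1 lists the exponents $\mu$ for which $\delta\le m^{-\mu+o(1)}$ is attained by complex pulses with any fixed positive tolerance on the modulus. A matched filter cannot exceed $\mu=1$.

Table 1: Sidelobe exponents for $\gamma=0$

| loss allowed | $n=m$ | $n=2m$ | $n=3m$ | status |
|---|---|---|---|---|
| $5/4$ (about 1 dB) | $19/18$ | $4/3$ | $29/18$ | attainable |
| $2$ (about 3 dB) | $7/6$ | $3/2$ | $11/6$ | attainable |
| tending to infinity | $3/2$ | $2$ | $5/2$ | optimal |

These exponents are asymptotic. The construction requires very large $m$, and no claim is made about its performance at practical lengths.

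## 6. CONCLUSIONS

For complex pulses of nearly constant modulus, a one-sample mainlobe and filters $L\ge1$ times as long as the pulse, the lowest feasible sidelobe mask is $m^{-1-L/2+o(1)}$. To leading order, an EC filter of the same length as the pulse gains $10\log_{10}m$ dB over the Barker bound, and each further pulse length of filter gains the same amount again.

Two questions remain open. The exponent of Theorem 2.2 has not been shown to be optimal for a fixed loss $\Lambda$. For real pulses and for pulses of exactly constant modulus, only the lower bound has been established.

## REFERENCES

[1] B. Vo, A. Cantoni and K. L. Teo, "Iterative algorithms for envelope constrained filter design", *Proc. IEEE ICASSP*, 1995.

[2] R. J. Evans, T. E. Fortmann and A. Cantoni, "Envelope-constrained filters, Part I: theory and applications", *IEEE Trans. Information Theory*, Vol. IT-23, pp. 421-434, 1977.

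[3] R. J. McAulay and J. R. Johnson, "Optimal mismatched filter design for radar ranging, detection, and resolution", *IEEE Trans. Information Theory*, Vol. IT-17, pp. 696-701, 1971.

[4] K.-U. Schmidt, "Sequences with small correlation", *Designs, Codes and Cryptography*, Vol. 78, 2016; arXiv:1602.03722.

[5] N. Levanon, "Cross-correlation of long binary signals with longer mismatched filters", *IEE Proc. Radar, Sonar and Navigation*, Vol. 152, 2005.

[6] M. S. Lehtinen, B. Damtie and T. Nygrén, "Optimal binary phase codes and sidelobe-free decoding filters with application to incoherent scatter radar", *Annales Geophysicae*, Vol. 22, pp. 1623-1632, 2004.

[7] D. A. Huffman, "The generation of impulse-equivalent pulse trains", *IRE Trans. Information Theory*, Vol. 8, pp. S10-S16, 1962.

[8] W. Wang, Z. Gu, A. R. Adhikary and R. Luo, "A novel approach to construct Huffman sequences with low PAPR", *IEICE Trans. Fundamentals*, Vol. E107-A, pp. 1003-1010, 2024.

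[9] J.-P. Kahane, "Sur les polynômes à coefficients unimodulaires", *Bull. London Math. Soc.*, Vol. 12, pp. 321-342, 1980.

[10] E. Bombieri and J. Bourgain, "On Kahane's ultraflat polynomials", *J. European Math. Soc.*, Vol. 11, pp. 627-703, 2009.

[11] OpenAI, "Ultraflat real Littlewood polynomials", preprint, github.com/openai/math, 2026.

[12] T. Erdélyi, "On the zeros of polynomials with Littlewood-type coefficient constraints", *Michigan Math. J.*, Vol. 49, pp. 97-111, 2001.

[13] E. N. Fowle, "The design of FM pulse compression signals", *IEEE Trans. Information Theory*, Vol. IT-10, pp. 61-67, 1964.

[14] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd edition, Oxford University Press, 1986.
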